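# Exact Individual Fairness at Optimal Human Cost via Bernoulli Factories and Bradley–Terry Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness asks a classifier to be Lipschitz with respect to a similarity metric, and that metric usually has to be estimated from human comparisons. Fairness for the estimate does not imply fairness for the truth. We determine the human effort needed to close this gap for a rank-$r$ Mahalanobis metric on $\mathbb R^p$, observed through Bradley–Terry triplet queries. Our algorithm turns any classifier that is fair for a good estimate into one that is exactly fair for the true metric, on all pairs of individuals, and changes its acceptance probabilities by at most $\varepsilon$. In expectation it asks $O(r/\varepsilon)$ fresh queries per decision, or $O(pr^{3/2}/\varepsilon)$ queries in total when all decisions share one audit. Both rates are optimal, the second for $p\ge 2r$. With a sufficiently small constant fraction of these queries, the probability of being fair and $\varepsilon$-optimal can be zero, however long the training. We also obtain exact fairness from passively sampled triplets with an unknown response model.

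## 1 Introduction

When an algorithm decides who receives a treatment or a loan, each person affected may ask whether someone like them would have fared differently. Individual fairness (Dwork et al., 2012) answers this question for everyone at once. It requires that the acceptance probabilities of any two individuals differ by at most a fixed multiple of their distance in a task-specific metric. The main obstacle to using it is that the metric is unknown.

Olson et al. (2026) propose to learn a low-rank Mahalanobis metric from noisy expert answers to triplet queries, and then to train a classifier that is fair for the estimate. They analyze the estimation error. The step that matters to the individual, from fairness for the estimate to fairness for the truth, is examined in their experiments, with mixed results. An averaged fairness score transfers well. The Lipschitz constant does not: in one setting it is 13.6 for the estimated metric and 26.1 for the true one.

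There is a structural reason for the difficulty. A low-rank metric declares certain directions irrelevant, and a fair classifier must ignore them completely. An estimate gets those directions slightly wrong. A classifier built on it can then separate individuals whose true distance is zero, which makes its true Lipschitz constant infinite.

We show that exact fairness is nevertheless attainable, and we find its price. A randomized classifier never has to compute its acceptance probability. It only has to toss a coin with that probability. The expert's noisy answers are coins whose biases depend on the true metric, and the required coin can be built from them.

**Summary of Main Contributions.** Let $l$ be the required Lipschitz constant, let the nonzero eigenvalues of the metric lie in $[1/\kappa,1]$, and let $\varepsilon$ be the permitted loss of accuracy relative to the best fair classifier.

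1. Theorem 1 determines, up to universal constants, the expected number of queries that exact fairness requires after training. It is $\Theta(\kappa l^2r/\varepsilon)$ per decision. If the queries are shared by arbitrarily many decisions, it is $\Theta(\kappa l^2pr^{3/2}/\varepsilon)$ in total, for $p\ge2r$. No amount of training lowers either rate.
2. Theorem 2 attains these rates by correcting any classifier that is fair for an estimated metric. Theorem 3 dispenses with the Bradley–Terry model and with chosen queries. Theorem 4 shows that for smooth classifiers the cost does not depend on $\varepsilon$.
3. Theorem 5, the source of the lower bounds, controls the curvature of every exactly fair classifier by its queries. Theorem 6 shows that the per-decision lower bound survives a small additive slack.

Sections 2 and 3 cover earlier work and the model. Section 4 describes the algorithm, Section 5 states the results, and Section 6 discusses them. All proofs are in the appendix.

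## 2 Related Work

**Individual Fairness.** Dwork et al. (2012) assume that the metric is known. Guarantees that extend from limited data to a population typically allow an additive slack or exceptional pairs (Rothblum and Yona, 2018; Gillen et al., 2018), or average over sets of pairs (Kim et al., 2018). Ilvento (2020) places individuals by querying them against representatives, using real-valued queries and an arbiter whose answers are exact or have bounded error. Shah (2026) repairs scores on a finite pool under uncertain elicited constraints. We are not aware of an earlier method that obtains the exact Lipschitz condition on a continuous universe, with near-optimal accuracy, from finitely many noisy comparisons.

**Metric Learning.** Mason et al. (2017), Mukherjee et al. (2020) and Olson et al. (2026) bound the error of Mahalanobis estimates. Kumar and Dasgupta (2024) learn distances from chosen triplets. Any sufficiently accurate estimator can serve as our training step, and our lower bounds apply to every estimator based on finitely many comparisons.

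**Exact Simulation.** A Bernoulli factory converts coins of unknown bias into a coin whose bias is a given function of it (Keane and O'Brien, 1994). We use one theorem of Nacu and Peres (2005). The closest precedent for our approach is Dughmi et al. (2017), who use factories to make incentive constraints exact. Sampling the terms of a Taylor series is a standard debiasing device (Blanchet et al., 2015; Chopin et al., 2024). Huber (2016) and Mendo (2019) prove lower bounds on the cost of factories, the latter through the first derivative of the simulated function. Ours use the second derivative, and the function is not prescribed.

We borrow three further devices: hemisphere rounding, as in local privacy (Duchi et al., 2018); averaging over Pauli matrices, as in quantum learning (Chen et al., 2021); and the symmetry argument behind inverse regression (Li, 1991).

## 3 Problem Set-Up

Individuals are points of the unit ball $\mathbb B\subset\mathbb R^p$. Write $d_K(x,x')=\|K^{1/2}(x-x')\|$. The true matrix $K_\star$ belongs to the set $\mathcal K$ of positive semidefinite matrices of rank $r$ with nonzero eigenvalues in $[1/\kappa,1]$.

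A query is a triplet $t=(x,x',x'')\in\mathbb B^3$. With $M_t=(x-x')(x-x')^\top-(x-x'')(x-x'')^\top$, the answer $y_t\in\{-1,1\}$ follows the model of Olson et al. (2026):
$$\Pr[y_t=y]=\frac1{1+\exp(-y\operatorname{Tr}(M_tK_\star))}.\tag{1}$$
Every query receives a fresh answer, even if the triplet is repeated.

**Definition 1.** A function $f:\mathbb B\to[0,1]$ is *$l$-fair for $K$* if $|f(x)-f(x')|\le l\,d_K(x,x')$ for all $x,x'\in\mathbb B$.

A *classifier* is a randomized procedure that receives $x$, adaptively asks $N(x)$ queries, and outputs $Y(x)\in\{0,1\}$. Under the matrix $K$, its acceptance probability is $F_K(x)=\Pr_K[Y(x)=1]$ and its *cost* is $\sup_x\mathbb E_KN(x)$. An ordinary trained model has cost zero. We consider two modes.

- In a **personal review**, the queries may depend on $x$.
- In a **shared audit**, neither the queries nor the stopping rule depends on $x$. One run of the queries then serves any number of individuals.

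A *task* is a known distribution of individuals with binary labels. Let $\operatorname{acc}(f)$ be the probability that a decision with acceptance probability $f$ matches the label. Let $\operatorname{OPT}(K)$ be the largest accuracy of an $l$-fair function for $K$.

A *learner* asks finitely many training queries and outputs a classifier. It *succeeds with budget $B$* if this classifier has cost at most $B$, the function $F_{K_\star}$ is $l$-fair for $K_\star$, and $\operatorname{acc}(F_{K_\star})\ge\operatorname{OPT}(K_\star)-\varepsilon$. These conditions are evaluated with the training data held fixed.

Throughout, $1\le r<p$, $\kappa\ge2$, $l\ge1$, $0<\varepsilon\le2^{-14}/\kappa$, and
$$\delta:=\frac{\varepsilon}{400\,l\,r\sqrt{\kappa p}}.$$
The letters $C,c$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. A *sign* is a $\{-1,1\}$-valued random variable. Procedures are Borel, so the success events are coanalytic and hence measurable.

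## 4 Algorithm

We identify an unknown linear map $A$ that contracts the true metric exactly and is close to a known map $\widehat A$. Every $l$-Lipschitz function of $Ax$ is then $l$-fair. We simulate such a function by deciding from $\widehat Ax$ most of the time and occasionally applying a correction. Algorithm 1 gives the outline, and Appendix B gives the details.

> **Algorithm 1: Outline.**
> 1. Find a positive semidefinite $\widehat K$ of rank $r$ with $\|\widehat K-K_\star\|\le\delta$.
> 2. Train a function $\widehat f$ that is $l$-fair for $\widehat K$.
> 3. With probability $1-\varepsilon/4$, decide using a smoothed version of $\widehat f$.
> 4. Otherwise, sample a term of the Taylor series of the error, and decide using a coin built from fresh queries.

### 4.1 Probing Step

Write $\widehat K=VDV^\top$, where $V$ has $r$ orthonormal columns and $D$ is diagonal. Set
$$R=D^{1/2}V^\top,\qquad U=V(D+\delta I)^{-1/2},\qquad A=U^\top K_\star,\qquad\widehat A=U^\top\widehat K.\tag{2}$$
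A *$\tau$-probe*, for $0<\tau\le1$, is a procedure that takes $v\in\mathbb R^r$ and $u\in\mathbb R^p$ of norm at most one and returns a fresh sign with mean $\tau\,v^\top(A-\widehat A)u$. Lemma 2 builds a probe with $\tau=1/(4\sqrt\kappa)$ from $O(1)$ expected queries.

By Lemma 5, a probe can be amplified. For any gain $\Gamma\ge1$ with $\Gamma\|A-\widehat A\|\le1/4$, we obtain a sign $\operatorname{Sign}(v,u,\Gamma)$ with
$$\mathbb E\operatorname{Sign}(v,u,\Gamma)=\Gamma\,v^\top(A-\widehat A)u,\tag{3}$$
using at most $C\Gamma^2/\tau^2$ probes in expectation.

### 4.2 Correction Step

Write $\widehat f(x)=g(Rx)$ and extend $g$ to an $l$-Lipschitz function $\mathbb R^r\to[0,1]$. Let $g_\sigma(z)=\mathbb Eg(z+\sigma Z)$ with $Z\sim\mathcal N(0,I_r)$. For $\eta=\varepsilon/4$ and $\sigma=\eta/(l\sqrt r)$, our target is
$$F(x)=(1-\eta)\,g_\sigma(Ax)+\eta/2.\tag{4}$$

Each Taylor term of $g_\sigma$ around $\widehat Ax$ is an average of products of linear forms in $(A-\widehat A)x$. It can therefore be simulated by a product of the signs (3). The quadratic term dominates the cost, with weight about $l\sqrt r/\sigma=l^2r/\eta$.

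A shared audit cannot aim its probes at $x$, which costs a factor $p$. Only one of the two directions in the quadratic term depends on $x$, and this costs a further factor $\sqrt r$. In both modes, a decision uses at most one evaluation of $g$ or $\nabla g$.

## 5 Theoretical Results

Our central result gives matching bounds in both modes. The lower bounds use metrics with a tilted kernel. For $\Theta\in\mathbb R^{r\times(p-r)}$ with $\|\Theta\|<1/2$, let
$$A_\Theta=[\,I_r\ \ \Theta\,],\qquad K_\Theta=A_\Theta^\top A_\Theta/\kappa\in\mathcal K.$$

**Theorem 1.**

(a) *For every task and $\beta\in(0,1)$, a learner with $Cp^4\delta^{-2}\log(2p/\beta)$ training queries succeeds with probability at least $1-\beta$, for every $K_\star\in\mathcal K$, with budget*
$$C\,\frac{\kappa l^2r}{\varepsilon}\quad\text{(personal review)},\qquad C\,\frac{\kappa l^2p\,r^{3/2}}{\varepsilon}\quad\text{(shared audit)}.$$

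(b) *There is a task on which every learner, for Lebesgue-almost every $\Theta$, succeeds with probability zero under $K_\star=K_\Theta$ with budget*
$$c\,\frac{\kappa l^2r}{\varepsilon}\quad\text{(personal review)},\qquad c\,\frac{\kappa l^2(p-r)\,r^{3/2}}{\varepsilon}\quad\text{(shared audit)}.$$
*This holds even if the training answers are noiseless and fairness is required only for pairs at distance zero.*

In particular, no method that learns a metric and then deploys an ordinary model can guarantee both exact fairness and near-optimal accuracy. Moreover, treating equivalent individuals equally already costs as much as the full Lipschitz condition.

Part (a) rests on the following transfer theorem.

**Theorem 2.** *Let $\widehat K$ be positive semidefinite of rank $r$ with $\|\widehat K-K_\star\|\le\delta$, and let $\widehat f$ be $l$-fair for $\widehat K$. In either mode, Algorithm 2 has an acceptance probability that is $l$-fair for $K_\star$ and uniformly within $\varepsilon/2$ of $\widehat f$. It consults the expert with probability at most $\varepsilon/4$, and its cost is within the budget of Theorem 1(a).*

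Exact fairness does not require (1) to be exactly right. Suppose instead that we only observe independent labelled triplets $(x,x',x'',y)$ in $\mathbb R^p$ with the following properties.

**Assumption 1.** The point $x\neq0$ is spherically symmetric and independent of $(x',x'')$, and $x'\ne x''$. The conditional law of $y\in\{-1,1\}$ given the triplet depends on $x$ only through $K_\star x$. The matrix
$$\Psi=\mathbb E\left[y\,\frac{(x''-x')\,x^\top}{\|x''-x'\|\,\|x\|}\right]$$
has $r$-th singular value at least a known $\mu>0$.

**Theorem 3.** *Under Assumption 1, suppose that $\widehat K$ is positive semidefinite of rank $r$, that $\|\widehat\Psi\|\le1$, and that $\|\widehat K-K_\star\|$ and $\|\widehat\Psi-\Psi\|$ are at most $(\mu\delta)^2$. For every $\widehat f$ that is $l$-fair for $\widehat K$, there is a shared audit that is $l$-fair for $K_\star$ and uniformly within $\varepsilon/2$ of $\widehat f$. It reads $Cl^2pr^{3/2}/(\mu^2\varepsilon)$ labelled triplets in expectation and needs no other knowledge of the response model.*

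Here $\widehat\Psi$ can be a sample mean. The next result shows that the factor $1/\varepsilon$ disappears for smooth classifiers whose scores stay away from 0 and 1.

**Theorem 4.** *Suppose $\widehat f(x)=g(Rx)$, where $g:\mathbb R^r\to[\alpha,1-\alpha]$ is $l$-Lipschitz and $C^2$, $0<\alpha\le1/4$, and $\|\nabla^2g\|_*\le H$. If $\|\widehat K-K_\star\|$ is below a threshold depending only on $p,r,\kappa,l,\alpha,H,\varepsilon$, then there is a personal review of cost $C\kappa(l^2/\alpha+H)$ that is $l$-fair for $K_\star$ and uniformly within $\varepsilon$ of $\widehat f$.*

We turn to the lower bounds. Fix a classifier, and let $\mathcal L(\Theta)$ be the log-likelihood under $K_\Theta$ of the answers in one run. Let $\nabla_j$ denote differentiation in the $j$-th column $\theta_j$ of $\Theta$. Define
$$W_j=\nabla_j\mathcal L\,\nabla_j\mathcal L^\top+\nabla_j^2\mathcal L,\qquad H_j(x)=\mathbb E_{K_\Theta}[Y(x)W_j],$$
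where the expectation is over a run on input $x$. For $z\in\mathbb R^r$ and $s\in\{0,\pm\frac12\}$, put $x_j^s(z)=(z-s\theta_j,\,se_j)$. These three individuals are at distance zero from each other under $K_\Theta$.

**Theorem 5.** *Let $\Omega$ be the set of $\Theta$ for which, under $K_\Theta$, the classifier has finite cost and gives equal acceptance probabilities to individuals at distance zero. For almost every $\Theta\in\Omega$ and every $j$, the function $G(z)=F_{K_\Theta}(z,0)$ satisfies*
$$\nabla^2G(z)=2\Big(H_j\big(x_j^{1/2}(z)\big)+H_j\big(x_j^{-1/2}(z)\big)-2H_j\big(x_j^0(z)\big)\Big)$$
*in the sense of distributions on $\{\|z\|<1/4\}$.*

The size of $W_j$ is controlled by the expected number of queries, so curvature must be paid for with queries. To prove Theorem 1(b), we construct a task that forces curvature in many different orientations. A shared audit has to supply all of them from a single random matrix, which produces the exponent $3/2$.

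Finally, the lower bound for personal review persists under a small slack.

**Theorem 6.** *For the task and the personal-review budget of Theorem 1(b), there are $\alpha_0,\beta_0>0$, depending only on $p,r,\kappa,l,\varepsilon$, such that the following is impossible for every $m\ge1$. A learner asks at most $m$ training queries answered according to (1), and for every $K_\star\in\mathcal K$, with probability at least $1-\beta_0$, its classifier is within budget, has accuracy at least $\operatorname{OPT}(K_\star)-\varepsilon$, and satisfies $|F_{K_\star}(x)-F_{K_\star}(x')|\le\alpha_0/m$ whenever $d_{K_\star}(x,x')=0$.*

## 6 Discussion

Training queries and fresh queries do different jobs. Training locates an accurate classifier. Fresh queries remove the remaining dependence on irrelevant features, and further training cannot replace them.

The results have limits. In a shared audit, fairness refers to probabilities taken over the audit as well, and decisions that share an audit are correlated. Fairness conditional on the audit cannot be guaranteed, by Theorem 1(b) with budget zero. Our optimal rates allow arbitrary triplets, and we do not claim that the passive rate of Theorem 3 is optimal. We treat binary decisions only and report no experiments. The shared rate for $r<p<2r$ and the extension to nonlinear metrics remain open.

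## A Organization of the Appendices

Appendix B specifies the correction step. Appendix C proves the theorems from the key lemmas of Appendix D. Appendix E contains the technical lemmas.

## B Algorithms

For integers $a,b\ge0$, write $n=a+2b$ and
$$c_{a,b}=\frac{l\,r^b\,\mathbb E\|Z\|^a}{(n+1)\,a!\,b!\,2^b\sigma^n},\qquad\Lambda=\frac{\sqrt r}\sigma=\frac{lr}\eta.$$
Let $Z_a$ have density proportional to $\|\zeta\|^ae^{-\|\zeta\|^2/2}$ on $\mathbb R^r$.

Write $[u,x]=\|x\|\operatorname{sgn}\langle u,x\rangle$. For $u$ uniform on the unit sphere of $\mathbb R^k$, rotation invariance and Hölder's inequality give
$$\mathbb E\big[[u,x]\,u\big]=\gamma_kx,\qquad\gamma_k:=\mathbb E|u_1|\ge\frac{(\mathbb Eu_1^2)^{3/2}}{(\mathbb Eu_1^4)^{1/2}}\ge\frac1{\sqrt{3k}}.\tag{5}$$
Set $\gamma=1$ for a personal review and $\gamma=\gamma_r$ for a shared audit. Define
$$\Gamma_0=\frac{8l}{\gamma\eta},\qquad\Gamma_n=8\Lambda\ \ (n\ge1),\qquad\pi_{a,b}=\frac{2(1-\eta)\,c_{a,b}}{\gamma\,\Gamma_n^{n+1}}.$$

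> **Algorithm 2: Correction step, on input $x$.**
> 1. With probability $1-\eta$, draw $Z$ and accept with probability $g(\widehat Ax+\sigma Z)$. With probability $\pi_{a,b}$, select $(a,b)$ and go to step 2. With the remaining probability, decide by a fair coin.
> 2. Draw $Z_a$ and put $w=\nabla g(\widehat Ax+\sigma Z_a)/l$. Let $v_1,\dots,v_n$ consist of $a$ copies of $Z_a/\|Z_a\|$ and two copies of each of $b$ independent uniform coordinate vectors.
> 3. For a personal review, put $v_0=w$ and
> $$\xi=(-1)^b\prod_{i=0}^n\operatorname{Sign}(v_i,x,\Gamma_n).$$
> For a shared audit, draw $v_0\in\mathbb R^r$ and $u_0,\dots,u_n\in\mathbb R^p$ independently and uniformly from the unit spheres, and put
> $$\xi=(-1)^b\,[v_0,w]\prod_{i=0}^n[u_i,x]\operatorname{Sign}(v_i,u_i,\Gamma_n/\gamma_p).$$
> 4. Accept with probability $(1+\xi)/2$.

The gradient exists almost surely and $\|w\|\le1$, so $|\xi|\le1$. In a shared audit, the calls to $\operatorname{Sign}$ do not depend on $x$.

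## C Proofs of Main Theorems

### C.1 Proof of Theorem 1

**Part (a).** The answer to $(e_i,-e_j/4,e_j/4)$ has mean $\tanh((K_\star)_{ij}/2)$. Ask each such triplet $C(p/\delta)^2\log(2p/\beta)$ times. By Hoeffding's inequality, with probability at least $1-\beta$ we obtain a symmetric estimate with entrywise error at most $\delta/(2p)$. Its operator error is at most $\delta/2$. By Weyl's inequality, keeping its top $r$ eigenvalues gives a positive semidefinite $\widehat K$ of rank $r$ with $\|\widehat K-K_\star\|\le\delta$. Its nonzero eigenvalues are at least $1/(2\kappa)$.

If $u,\widehat u$ are eigenvectors of $K_\star,\widehat K$ with eigenvalues $\lambda,\widehat\lambda$, then
$$\big(\sqrt\lambda+\sqrt{\widehat\lambda}\big)\,u^\top(K_\star^{1/2}-\widehat K^{1/2})\widehat u=u^\top(K_\star-\widehat K)\widehat u.$$
When both eigenvalues vanish, so does $u^\top(K_\star^{1/2}-\widehat K^{1/2})\widehat u$. Summing squares gives
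$$\|K_\star^{1/2}-\widehat K^{1/2}\|_F\le\sqrt{2\kappa}\,\|K_\star-\widehat K\|_F\le2\sqrt{\kappa r}\,\delta\le\varepsilon/(2l).$$

Any $l$-fair function for $K_\star$ has the form $g^*(K_\star^{1/2}x)$ with $g^*:\mathbb R^p\to[0,1]$ being $l$-Lipschitz. Then $g^*(\widehat K^{1/2}x)$ is $l$-fair for $\widehat K$ and differs from it by at most $\varepsilon/2$. Hence $\operatorname{OPT}(\widehat K)\ge\operatorname{OPT}(K_\star)-\varepsilon/2$. Apply Theorem 2 to an optimal $\widehat f$ for $\widehat K$, which exists by Arzelà–Ascoli.

**Part (b).** Use the task of Lemma 4, and first fix a single classifier. Suppose that it succeeds with budget $B$, in the weakened sense, at some $\Theta$ where the identity of Theorem 5 holds. Test the identity against $\varphi_QQ$ and average over $Q$. Lemma 4(ii) gives, for every $j$,
$$16\le X\le\int G\psi\le2\sum_s\omega_s\operatorname*{avg}_Q\int\varphi_Q(z)\,\mathbb E_{x_j^s(z)}|\langle Q,W_j\rangle|\,dz.\tag{6}$$
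Here $\omega_{\pm1/2}=1$, $\omega_0=2$, and the subscript on $\mathbb E$ is the input of the run.

By Lemma 3(a), $W_j=W_j^0+\lambda_jI$ with $W_j^0=S_jS_j^\top-J_j$, and on every input
$$\sum_j\mathbb E\big[\|W_j^0\|_*+\lambda_j^2\big]\le CB/\kappa^2.$$
Since $\|Q\|\le1$ and $|\operatorname{Tr}Q|\le1$, we have $|\langle Q,W_j\rangle|\le\|W_j^0\|_*+1+\lambda_j^2$. Thus (6) yields
$$X\le8+CB/\kappa^2.$$

For a shared audit, the law of $W_j$ is the same on all inputs, so we can average (6) over $j$ and bring the average over $Q$ inside the expectation. For $r\ge2$, each $Q$ is traceless and Lemma 4(i) applies to $W_j^0$. For $r=1$, we use the preceding bound on $|\langle Q,W_j\rangle|$. In both cases,
$$X\le8+\frac{CB}{\kappa^2(p-r)\sqrt r}.$$
Since $X=2^{-10}l^2r/(\kappa\varepsilon)\ge16$, each inequality fails at the corresponding budget if $c$ is small. By Theorem 5, a fixed classifier therefore succeeds only on a null set of $\Theta$.

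Now fix the random seed of a learner. Its output is determined by a finite string of binary answers, so only countably many classifiers are possible. The set of $\Theta$ at which any of them succeeds is null. By Fubini's theorem, for almost every $\Theta$ the seeds that permit success have probability zero. This argument does not use the law of the training answers. ∎

### C.2 Proof of Theorem 2

Lemma 2 supplies a probe with $\tau^{-2}=16\kappa$, and shows that $\|A-\widehat A\|\le\sqrt\kappa\,\delta=\eta/(100\,lr\sqrt p)$. Lemma 1 then gives the acceptance probability (4), the probability of consulting the expert, and the cost.

The function $g_\sigma$ is $l$-Lipschitz and $\|A(x-x')\|\le d_{K_\star}(x,x')$. So $F$ is $l$-fair for $K_\star$. Finally,
$$|F(x)-g(Rx)|\le\eta/2+l\sigma\sqrt r+l\|A-R\|\le2\eta=\varepsilon/2.\tag{7}$$
∎

### C.3 Proof of Theorem 3

Let $P$ be the orthogonal projection onto the range of $K_\star$. Replacing $x$ by $(2P-I)x$ preserves its law, its norm and $K_\star x$. Hence $\Psi=\Psi(2P-I)$, that is, $\Psi=\Psi P$. It follows that $\Psi$ has rank $r$, that $\Psi^+\Psi=P$, and that $\|\Psi^+\|\le1/\mu$. Also $\mu\le1$.

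Let $\Phi$ minimize $\|\Phi\widehat\Psi-R\|$ subject to $\|\Phi\|\le2/\mu$. Since $\|R\|\le2$, the matrix $R\Psi^+$ is feasible. Moreover,
$$\|R(I-P)\|^2=\|(I-P)\widehat K(I-P)\|\le(\mu\delta)^2.$$
Comparing $\Phi$ with $R\Psi^+$ gives $\|\Phi\Psi-R\|\le\mu\delta+4\mu\delta^2\le2\delta$.

For every $u$ we have $\|Pu\|\le\sqrt\kappa\|K_\star^{1/2}u\|$ and $\|RPu\|\le\|K_\star^{1/2}u\|+\delta\|Pu\|$. Therefore
$$\|\Phi\Psi u\|=\|\Phi\Psi Pu\|\le(1+3\delta\sqrt\kappa)\,\|K_\star^{1/2}u\|.$$

Put $\Phi'=\Phi/(1+3\delta\sqrt\kappa)$, and redefine $A=\Phi'\Psi$ and $\widehat A=\Phi'\widehat\Psi$. Then $\|Au\|\le\|K_\star^{1/2}u\|$, $\|A-R\|\le8\delta\sqrt\kappa$, and $\|A-\widehat A\|\le\delta$.

Given $v$ and $u$, read one fresh labelled triplet and return a sign with conditional mean
$$\frac\mu4\,v^\top\Phi'\left(y\,\frac{(x''-x')x^\top}{\|x''-x'\|\|x\|}-\widehat\Psi\right)u\in[-1,1].$$
This is a $(\mu/4)$-probe. Lemma 1 and (7) finish the proof as in Theorem 2. ∎

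### C.4 Proof of Theorem 4

Run the personal version of Algorithm 2 on $\widetilde g=(g-\alpha)/(1-2\alpha)$, with Lipschitz bound $2l$, with $\eta=2\alpha$ and $\sigma=\varepsilon/(2l\sqrt r)$, and with $\Lambda=\sqrt r/\sigma$. The target (4) becomes $g_\sigma(Ax)$. We make two changes.

First, use a common gain $\Gamma$, chosen below, for all $n\ge1$.

Second, simulate the term $(a,b)=(1,0)$ differently. Put $\Delta=(A-\widehat A)x$. By Gaussian integration by parts, that term of Lemma 6 equals $\frac12\mathbb E\,\Delta^\top\nabla^2\widetilde g(\widehat Ax+\sigma Z)\Delta$. Draw $Z$, and choose an eigenpair $(\lambda,v)$ of this Hessian with probability $|\lambda|/(2H)$. Let $\xi$ be $\operatorname{sgn}\lambda$ times the product of two independent copies of $\operatorname{Sign}(v,x,\Gamma)$. With the remaining probability put $\xi=0$. This simulates the term with $H$ in place of $c_{1,0}$.

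As in the proof of Lemma 1, the terms $n=0$ and $n=1$ cost $C\kappa l^2/\alpha$ and $C\kappa H$, whatever $\Gamma$ is. The other terms cost at most $C\kappa l\sum_{n\ge2}(n+1)\Lambda^n\Gamma^{1-n}$. This quantity and the total probability of the terms $n\ge1$ both tend to zero as $\Gamma\to\infty$. Fix $\Gamma$ large enough that they are at most $1$ and $\eta/4$, respectively.

Finally, replace $\delta$ in (2) by a threshold small enough that (3) applies to all gains and $l\|A-R\|\le\varepsilon/2$. Fairness and closeness follow as in Theorem 2. ∎

### C.5 Proof of Theorem 5

Let $\mathcal V$ consist of the vectors $e_i$ and $(e_i+e_{i'})/\sqrt2$, $i\ne i'$, in $\mathbb R^r$. By the one-dimensional Lebesgue density theorem and Fubini's theorem, almost every $\Theta\in\Omega$ is a density point of $\Omega$ along each line $\Theta+\mathbb R\,ve_j^\top$ with $v\in\mathcal V$. Fix such $\Theta$, $v$ and $j$. There is a sequence of nonzero $h\to0$ along which both $\Theta\pm hve_j^\top$ lie in $\Omega$.

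Let $F_\pm$ and $F$ be the acceptance probabilities at these two parameters and at $\Theta$, and put $G_\pm(z)=F_\pm(z,0)$. At $\Theta\pm hve_j^\top$, the individual $x_j^s(z)$ has distance zero from $(z\pm shv,0)$. Hence
$$D_s(z):=(F_++F_--2F)(x_j^s(z))=G_+(z+shv)+G_-(z-shv)-2G(z).\tag{8}$$
So $D_{1/2}+D_{-1/2}-2D_0$ is the second difference of $G_++G_-$ with step $hv/2$. For a smooth $\varphi$ with compact support in $\{\|z\|<1/4\}$, we obtain
$$\int(G_++G_-)(z)\,\frac{\varphi(z+\frac{hv}2)+\varphi(z-\frac{hv}2)-2\varphi(z)}{h^2}\,dz=\int\varphi\,\frac{D_{1/2}+D_{-1/2}-2D_0}{h^2}.\tag{9}$$

The classifier halts almost surely at all three parameters. Thus, in the notation of Lemma 3(b), $F_\pm=\mathbb E[YL_{\pm h}]$ and $D_s/h^2=\mathbb E[Y\Xi_h]$. By that lemma, $G_\pm\to G$ uniformly, and $D_s(z)/h^2$ converges boundedly to $v^\top H_j(x_j^s(z))v$. The left side of (9) tends to $\frac12\int G\,v^\top\nabla^2\varphi\,v$.

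This proves the identity as a quadratic form at each $v\in\mathcal V$. These values determine a symmetric matrix. ∎

### C.6 Proof of Theorem 6

In this proof, $O(\cdot)$ may depend on $p,r,\kappa,l,\varepsilon$ but not on $m$. Suppose such a learner exists. Fix an orthonormal eigenbasis of each $Q$ from Lemma 4, and let $h=h_0/\sqrt m$. Consider the finitely many parameters $\Theta=0$ and $\Theta=\pm hve_1^\top$, with $v$ in one of these bases.

Their logits differ by $O(h)$. The laws of the training transcripts therefore have Kullback–Leibler divergence $O(mh^2)$ and total variation distance $O(h_0)$. If $h_0$ and $\beta_0$ are small, a union bound yields one classifier that meets the requirements at all these parameters simultaneously.

For this classifier, at $\Theta=0$ and $j=1$, equation (8) holds up to $O(\alpha_0/m)$. So (9) holds up to $O(\alpha_0/h_0^2)$. By Lemma 3(b), the left side of (9) with $\varphi=\varphi_Q$ is $\frac12\int G\,v^\top\nabla^2\varphi_Q\,v+O(h)$.

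Write $Q=\sum_iq_iv_iv_i^\top$, and let $D_s^{v}$ denote $D_s$ for the direction $v$. Lemma 3 gives
$$\Big|\sum_iq_iD_s^{v_i}/h^2\Big|\le\mathbb E|\lambda_1|+2\,\mathbb E\operatorname{Tr}J_1+O(h)\le1+CB/\kappa^2+O(h).$$
Sum (9) with weights $q_i$ and average over $Q$. This yields
$$X\le\int G\psi\le8+CB/\kappa^2+O(h_0+\alpha_0/h_0^2).$$
We may take $c$ in Theorem 1(b) small enough that $8+CB/\kappa^2\le3X/4$. Choosing $h_0$ and then $\alpha_0$ small gives a contradiction. ∎

## D Key Lemmas

**Lemma 1.** *Suppose we have a $\tau$-probe and $\|A-\widehat A\|\le\eta/(100\,lr\sqrt p)$. Then Algorithm 2 is well defined, probes with probability at most $\eta$, and has acceptance probability exactly (4). Its expected number of probes is at most $Cl^2r/(\tau^2\eta)$ for a personal review and $Cl^2pr^{3/2}/(\tau^2\eta)$ for a shared audit.*

*Proof.* By (5), every gain used is at most $24\Lambda\sqrt p$, so (3) applies. By Lemma 6,
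$$\pi_n:=\sum_{a+2b=n}\pi_{a,b}\le\frac{2l\Lambda^n}{\gamma\,\Gamma_n^{n+1}}.$$
Thus $\pi_0\le\eta/4$ and $\sum_{n\ge1}\pi_n\le\eta/(28\gamma r)\le\eta/4$. So step 1 is well defined.

Given the directions, the signs are independent. Put $\Delta=(A-\widehat A)x$. A uniform coordinate vector $e$ satisfies $\mathbb E\langle e,\Delta\rangle^2=\|\Delta\|^2/r$. Hence (3) and (5) give, in both modes,
$$\mathbb E[\xi\mid a,b]=\gamma\,\Gamma_n^{n+1}\,T_{a,b},$$
where $T_{a,b}$ is the term of Lemma 6 at $z=\widehat Ax$. The acceptance probability is therefore
$$(1-\eta)g_\sigma(\widehat Ax)+\frac\eta2+(1-\eta)\sum_{a,b}c_{a,b}T_{a,b}=(1-\eta)g_\sigma(Ax)+\frac\eta2.$$

For the cost, note that
$$\sum_n(n+1)\pi_n\Gamma_n^2\le\frac{2l\Gamma_0}\gamma+\frac{2l\Lambda}\gamma\sum_{n\ge1}(n+1)8^{1-n}\le\frac{Cl^2}\eta\Big(\frac1{\gamma^2}+\frac r\gamma\Big).$$
Multiply by $C/\tau^2$ for a personal review. For a shared audit, multiply by $C/(\tau\gamma_p)^2$ and use (5). ∎

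**Lemma 2.** *Suppose $\|\widehat K-K_\star\|\le\delta$. The matrices in (2) satisfy $\|Au\|\le\|K_\star^{1/2}u\|$ for all $u$, $\|A-\widehat A\|\le\sqrt\kappa\,\delta$, and $\|A-R\|\le2\sqrt\kappa\,\delta$. There is a $1/(4\sqrt\kappa)$-probe that uses at most $C$ expected queries.*

*Proof.* Weyl's inequality gives $D+\delta I\succeq I/\kappa$, so $\|U\|\le\sqrt\kappa$ and $\|A-\widehat A\|\le\sqrt\kappa\,\delta$. Also
$$U^\top K_\star U\preceq U^\top(\widehat K+\delta I)U=I,$$
so $\|U^\top K_\star^{1/2}\|\le1$, which is the first claim. Each diagonal entry $\lambda$ of $D$ satisfies $0\le\sqrt\lambda-\lambda/\sqrt{\lambda+\delta}\le\delta/\sqrt{\lambda+\delta}$. Hence $\|\widehat A-R\|\le\sqrt\kappa\,\delta$.

Given $v$ and $u$, put $q=Uv/\sqrt\kappa$, so that $\|q\|\le1$. The answer to $(u,-q/4,q/4)$ has mean $\tanh(q^\top K_\star u/2)\in[-\frac12,\frac12]$. Lemma 5(a) converts such answers into a sign with mean $q^\top K_\star u/2$. Return this sign with probability $1/2$, and otherwise return a sign with the known mean $-q^\top\widehat Ku/2$. The resulting mean is $v^\top(A-\widehat A)u/(4\sqrt\kappa)$. ∎

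**Lemma 3.** *Consider a run of a classifier under $K_\Theta$ with $\mathbb EN<\infty$.*

(a) *We can write $\nabla_j\mathcal L=S_j$ and $\nabla_j^2\mathcal L=\lambda_jI-J_j$, where $J_j\succeq0$, $\mathbb ES_j=0$, $\mathbb E\lambda_j=0$, $\mathbb ES_jS_j^\top=\mathbb EJ_j$, and*
$$\sum_j\mathbb E[\operatorname{Tr}J_j+\lambda_j^2]\le C\,\mathbb EN/\kappa^2.$$

(b) *For a unit vector $v$ and $0<|h|\le1/2$, put $L_h=\exp(\mathcal L(\Theta+hve_j^\top)-\mathcal L(\Theta))$ and $\Xi_h=(L_h+L_{-h}-2)/h^2$. Then*
$$\mathbb E|L_h-1|\le C|h|\,\mathbb EN,\qquad\mathbb E|\Xi_h-\lambda_j|\le2\,\mathbb E\,v^\top J_jv+C|h|\,\mathbb EN,$$
*and $\Xi_h\to v^\top W_jv$ in $L^1$ as $h\to0$.*

*Proof.* (a) Let $\phi_t=\operatorname{Tr}(M_tK_\Theta)$ be the logit of query $t$. Then
$$\nabla_j\phi_t=b_{t,j}:=\tfrac2\kappa A_\Theta M_te_{r+j},\qquad\nabla_j^2\phi_t=a_{t,j}I,\quad a_{t,j}:=\tfrac2\kappa(M_t)_{r+j,r+j}.$$
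Since $\|M_t\|_F\le8$ and $\|A_\Theta\|\le2$, we have $\sum_j(\|b_{t,j}\|^2+a_{t,j}^2)\le C/\kappa^2$.

The log-likelihood of the answer has first derivative $\zeta_t=y_t/(1+e^{y_t\phi_t})$ in $\phi_t$. Given the past and the query, $\zeta_t$ has mean zero and some variance $\nu_t\le1/4$, and the second derivative equals $-\nu_t$. Set
$$S_j=\sum_t\zeta_tb_{t,j},\qquad J_j=\sum_t\nu_tb_{t,j}b_{t,j}^\top,\qquad\lambda_j=\sum_t\zeta_ta_{t,j}.$$
Both $S_j$ and $\lambda_j$ are martingales with bounded increments, stopped at a time of finite mean. Optional stopping for their first and second moments gives all the claims.

(b) The first three derivatives in $h$ of each summand of $\mathcal L$ are bounded by a universal constant. So
$$\log L_h=h\,v^\top S_j+\tfrac{h^2}2(\lambda_j-v^\top J_jv)+O(|h|^3N).$$
Put $X_h=(L_h-1-\log L_h)/h^2\ge0$. Then $X_h\to\frac12(v^\top S_j)^2$ almost surely.

The mean $\mathbb EL_h$ is the probability of halting under the perturbed parameter, so it is at most one. With (a), this gives
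$$\mathbb EX_h\le\tfrac12\mathbb E\,v^\top J_jv+C|h|\,\mathbb EN=\tfrac12\mathbb E(v^\top S_j)^2+C|h|\,\mathbb EN.$$
By the lemmas of Fatou and Scheffé, $X_h\to\frac12(v^\top S_j)^2$ in $L^1$. The claims about $\Xi_h$ follow from
$$\Xi_h=X_h+X_{-h}+\lambda_j-v^\top J_jv+O(|h|N).$$
The remaining claim follows from $L_h-1=h^2X_h+\log L_h$ and $|\log L_h|\le C|h|N$. ∎

**Lemma 4.** *There are a task, a finite set $\mathcal Q$ of symmetric $r\times r$ matrices, and smooth probability densities $\varphi_Q$ with compact support in $\{\|z\|<1/4\}$, with the following properties.*

(i) *Each $Q$ has $\|Q\|\le1$ and is traceless if $r\ge2$. For every symmetric $W$,*
$$\operatorname*{avg}_Q|\langle Q,W\rangle|\le2\|W\|_*/\sqrt r.$$

(ii) *Put $\psi=\operatorname{avg}_Q\langle Q,\nabla^2\varphi_Q\rangle$. If $\|\Theta\|<1/2$ and $\operatorname{acc}(f)\ge\operatorname{OPT}(K_\Theta)-\varepsilon$, then*
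$$\int f(z,0)\,\psi(z)\,dz\ge X:=\frac{l^2r}{2^{10}\kappa\varepsilon}\ge16.$$

*Proof.* Let $k$ be the largest power of two with $k\le r$. If $r=1$, take $\mathcal Q=\{1\}$. Otherwise, consider all $k\times k$ Kronecker products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
These are $k^2$ orthogonal matrices. They are pairwise orthogonal in the Frobenius inner product, and each is symmetric or antisymmetric. Let $\mathcal Q$ consist of the symmetric ones other than the identity, padded with zeros to size $r$. Then $|\mathcal Q|=k(k+1)/2-1\ge k^2/2$, and each $Q$ is traceless with $\|Q\|_F^2=k$. Bessel's inequality gives $\operatorname{avg}_Q\langle Q,W\rangle^2\le2\|W\|_F^2/k$, which proves (i).

Put $l_0=l/\sqrt\kappa$ and $\rho=64\varepsilon/l_0\le1/200$. Assign to the matrices $Q$ distinct centres $z_Q$ among the points $(e_i+e_{i'})/16$, $i\le i'$. The balls of radius $4\rho$ around these centres lie in $\{\|z\|<1/4\}$ and are at least $8\rho$ apart.

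Let $\varphi_Q$ be the product of the densities of Lemma 7 over the at most three eigenspaces of $Q$, translated to $z_Q$. It is supported in the ball of radius $4\rho$ around $z_Q$. The operator $\langle Q,\nabla^2\rangle$ is the Laplacian on the $+1$ eigenspace minus the Laplacian on the $-1$ eigenspace. Hence $\|\psi\|_{L^1}\le4k/\rho^2$.

The task places individuals at $(z,0)$ with density $\frac{\rho^2}{8k}|\psi(z)|$ and label $\mathbf 1\{\psi(z)>0\}$. This uses mass at most $1/2$. The remaining individuals are placed arbitrarily and have uniformly random labels. Since $\int\psi=0$,
$$\operatorname{acc}(f)=\frac12+\frac{\rho^2}{8k}\int f(z,0)\,\psi(z)\,dz.$$

On the ball around $z_Q$, define
$$g^*(z)=\frac12+\frac{l_0}{8\rho}(z-z_Q)^\top Q(z-z_Q).$$
Its gradient has norm at most $l_0$, and $|g^*-\frac12|\le2l_0\rho\le\frac12$. So $g^*$ is $l_0$-Lipschitz on the union of the balls, and it extends to an $l_0$-Lipschitz function $\mathbb R^r\to[0,1]$. The function $g^*(A_\Theta x)$ is $l$-fair for $K_\Theta$.

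Integration by parts gives $\int g^*\psi=l_0k/(4\rho)$. Thus $\operatorname{OPT}(K_\Theta)\ge\frac12+l_0\rho/32=\frac12+2\varepsilon$. Any $f$ as in (ii) therefore has
$$\int f(z,0)\,\psi(z)\,dz\ge\frac{8k\varepsilon}{\rho^2}=\frac{kl^2}{512\,\kappa\varepsilon}\ge X.$$
∎

## E Technical Lemmas

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. Then independent tosses of a coin of unknown bias $q\in I$ can be used to simulate a coin of bias exactly $f(q)$. The number of tosses has exponential tails, uniformly in $q\in I$.

**Lemma 5.** *Suppose we have independent signs with unknown mean $t$.*

(a) *If $|t|\le1/2$, we can produce a sign with mean $\tanh t$, or one with mean $\operatorname{artanh}t$, from at most $C$ signs in expectation.*

(b) *If $M\ge1$ and $M|t|\le1/4$, we can produce a sign with mean $Mt$ from at most $CM^2$ signs in expectation.*

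*Proof.* Part (a) is the cited result on $I=[\frac14,\frac34]$.

For (b), let $k=\lceil M\rceil\le2M$. Use (a) to produce steps with mean $\tanh t$, and run the resulting random walk from $0$ until it reaches $\pm k$. Each path ending at $k$ is $e^{2kt}$ times as likely as its mirror image. So the exit sign has mean $\tanh(kt)\in[-\frac12,\frac12]$. By Wald's identity, the expected duration is $k\tanh(kt)/\tanh t\le k^2$; it equals $k^2$ if $t=0$.

Apply (a) to independent exit signs to obtain mean $kt$. Then multiply by an independent sign with mean $M/k$. The expected costs of the stages multiply, again by Wald's identity. ∎

**Lemma 6.** *For $z,\Delta\in\mathbb R^r$, define*
$$T_{a,b}=(-1)^b\,\mathbb E\left[\Big\langle\frac{\nabla g(z+\sigma Z_a)}l,\Delta\Big\rangle\Big\langle\frac{Z_a}{\|Z_a\|},\Delta\Big\rangle^a\right]\Big(\frac{\|\Delta\|^2}r\Big)^b.$$
*Then $g_\sigma(z+\Delta)=g_\sigma(z)+\sum_{a,b\ge0}c_{a,b}T_{a,b}$. Moreover, $\sum_{a+2b=n}c_{a,b}\le l\Lambda^n$, where $\Lambda=\sqrt r/\sigma$.*

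*Proof.* Since $g$ is Lipschitz, $\nabla g_\sigma(z)=\mathbb E\nabla g(z+\sigma Z)$. Integrating along the segment and shifting the Gaussian gives
$$g_\sigma(z+\Delta)-g_\sigma(z)=\int_0^1\mathbb E\left[\langle\nabla g(z+\sigma Z),\Delta\rangle\;e^{s\langle Z,\Delta\rangle/\sigma}\,e^{-s^2\|\Delta\|^2/(2\sigma^2)}\right]ds.$$
Expand both exponentials and integrate in $s$. The expansion converges absolutely, because $\|Z\|$ has all exponential moments. Absorbing $\|Z\|^a$ into the law of $Z$ gives the series.

For the bound, use $2i-1\le i^2$ to get
$$(\mathbb E\|Z\|^a)^2\le\mathbb E\|Z\|^{2a}=\prod_{i=1}^a(r+2i-2)\le r^a\prod_{i=1}^a(2i-1)\le r^a(a!)^2.$$
Hence $c_{a,b}\le l\Lambda^n/(n+1)$. At most $n+1$ pairs satisfy $a+2b=n$. ∎

**Lemma 7.** *For $n\ge1$ and $\rho>0$, there is a smooth probability density on $\mathbb R^n$, supported in the ball of radius $2\rho$, whose Laplacian has $L^1$ norm at most $4n/\rho^2$.*

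*Proof.* Let $u\ge0$ be the Green function of the ball of radius $\rho$ with pole at the origin, extended by zero. Its distributional Laplacian is the uniform probability measure on the sphere of radius $\rho$ minus the unit mass at the origin. Testing against $\|z\|^2$ gives $2n\int u=\rho^2$.

Thus $2nu/\rho^2$ is a probability density whose Laplacian has total variation $4n/\rho^2$. Convolve it with a smooth probability density supported in the ball of radius $\rho$. ∎
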